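# Trading Sparsity for Regret in Real-Time Pricing with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—A utility adjusts the prices of $K$ customers over $T$ time slots. Each slot's cost is a bounded convex quadratic, chosen by an adaptive adversary, plus a known convex regularizer. Only the incurred cost is observed. The utility may adjust at most $m$ prices per slot, and it competes with the best fixed adjustment of $s\le m$ prices. An explicit policy is shown to attain regret $\tilde O(K^{3/4}\sqrt{sT}+Ks\sqrt{T/m})$ with high probability, with the second term absent when $m=K$. A lower bound matches this up to logarithmic factors for large $K$, $T\ge K^9$, $s\ge3$, and either $m\le K/2$ or $m=K$. It holds on a box of prices with an $\ell_1$ regularizer. The policy maintains $(KT)^{O(s)}$ weights, so its running time is exponential in $s$.**

## I. Introduction

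Demand response programs use price signals to flatten the load curve. A utility running such a program seldom knows how its customers will react, and it may see nothing beyond their aggregate consumption. It also prefers to disturb few customers at a time. This paper determines how much that preference costs while the reactions are being learned.

Kim and Giannakis [1] cast the task as bandit optimization of convex quadratic losses plus a known regularizer. Building on one-point gradient estimates [2], their main result [1, Prop. 2] gives $O(T^{3/4})$ regret against an adaptive adversary. Their method encourages sparse prices through an $\ell_1$ penalty and single-coordinate perturbations, but it does not bound the number of prices adjusted. Related feedback models for demand response are treated in [3].

Regret of order $\sqrt T$ is attainable for general convex losses [4], and a method tailored to quadratics appears in [5]. The best general bound is $\tilde O(K^{3/2}\sqrt T)$, achieved in polynomial time with dense actions [6], [7]. Quadratic losses can also be viewed as linear losses in $O(K^2)$ features [8, Sec. 7.6]. Applied to a grid of $s$-sparse vectors, that reduction gives $\tilde O(K\sqrt{sT})$, the best earlier guarantee we know for the present problem. On the other side, $\Omega(K\sqrt T)$ is known for quadratics [9], while the larger lower bounds of [10] and [11] (see [7, Sec. 2.3]) concern general convex losses. Sparse actions for stochastic linear bandits are studied in [12].

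We improve [1, Prop. 2] in three respects. The number of adjusted prices obeys a hard budget $m$. The regret grows as $\sqrt T$, up to a logarithm, with high probability. Its dependence on $K$, $m$ and the benchmark sparsity $s$ is

$$\tilde O\big(K\sqrt{sT/M}\big),\qquad M\approx\min\{m/s,\sqrt K\},$$

with $M\approx\sqrt K$ when $m=K$. This gains a factor $\sqrt M$ over the reduction to linear losses. We also show that the whole trade-off is optimal up to logarithms against adaptive adversaries, for large $K$, $T\ge K^9$, $s\ge3$, and $m\le K/2$ or $m=K$.

The policy uses exponential weights with design-based exploration [13], a bias term for high-probability control [14], [15], and Maurey's averaging argument [16]. Surrogates with damped curvature were used in [6], [17]. Here the damping is tied to the budget, and the surrogate is estimated from sparse prices alone.

The lower bound conceals the minimizer behind curvature, an idea found in [10], [11], [18], and its adversary reacts to the learner, as in [19]. Its information accounting is in the spirit of [20]. The new ingredient is a convex quadratic, centered at the posterior mean, whose curvature depends on the sparse optimum only through products of different customer groups.

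Sec. II states the problem, and Sec. III constructs the surrogate. Sec. IV presents the policy and the lower bound. Sec. V concludes, and the Appendix contains the proofs of both propositions.

## II. Problem Formulation

Let $p^t\in\mathcal P\subset\mathbb R^K$ be the vector of price adjustments posted in slot $t$. In [1], the loss $\phi^t(p)$ is half the squared deviation of the aggregate load from its running average, with the load affine in $p$. The regularizer $r$ there combines $\ell_1$ and squared $\ell_2$ penalties. As in [1, Prop. 2], we allow general costs $c^t:=\phi^t+r$ subject to the following assumptions.

**(A1)** The set $\mathcal P$ is compact, convex, and contains $0$. The function $r:\mathcal P\to\mathbb R$ is convex and known.

**(A2)** Each $\phi^t$ is a convex polynomial of degree at most two, and $|\phi^t|,|c^t|\le C$ on $\mathcal P$ for a known $C$.

**(A3)** The loss $\phi^t$ may depend on everything before slot $t$, but not on the utility's random draws in slot $t$. The utility observes only $\phi^t(p^t)$.

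Fix integers $1\le s\le m\le K$, and let $\|p\|_0$ count the nonzero entries of $p$. The utility must keep $\|p^t\|_0\le m$ in every slot. With $\mathcal P_s:=\{p\in\mathcal P:\|p\|_0\le s\}$, its regret is

$$R_s(T):=\sum_{t=1}^Tc^t(p^t)-\inf_{p\in\mathcal P_s}\sum_{t=1}^Tc^t(p).\tag{1}$$

The results are expressed through

$$M:=\begin{cases}\min\{\lfloor m/s\rfloor,\lfloor\sqrt K\rfloor\},&m<K,\\ \lfloor\sqrt K\rfloor,&m=K.\end{cases}\tag{2}$$

Any average of at most $M$ points of $\mathcal P_s$ respects the budget. Outside the statements of the propositions and the remarks, costs are scaled so that $C=1$. Then $|r|\le2$.

**Remark 1.** If $s=K$, or if the hindsight optimum over $\mathcal P$ is $s$-sparse, then (1) is the regret against all of $\mathcal P$. In particular, $\mathbb E R_K(T)$ is at least the quantity bounded in [1, Prop. 2]. Assumption (A3) is the usual meaning of adaptivity, and the unbiased gradient estimate of [1] also requires it.

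## III. Online Learning over Sparse Prices

### A. Discretizing the Benchmark

**Lemma 1:** *There is a set $\mathcal N\subset\mathcal P_s$, independent of the losses, with $|\mathcal N|\le(9KT)^s$ and $\min_{u\in\mathcal N}\sum_tc^t(u)\le\inf_{p\in\mathcal P_s}\sum_tc^t(p)+2$.*

*Proof:* Fix $s$ coordinates, and let $\mathcal P'$ consist of the points of $\mathcal P$ supported on them. If $\mathcal P'$ is a single point, select it. Otherwise, John's theorem gives coordinates on its affine hull in which $\mathbb B\subset\mathcal P'\subset s\mathbb B$, where $\mathbb B$ is the unit ball. Select a maximal $1/T$-separated subset of $\mathcal P'$. By a volume comparison it has at most $(3sT)^s$ points.

For $p\in\mathcal P'$, some selected point $u$ is within $1/T$ of $(1-1/T)p$. Thus $u=(1-1/T)p+p'/T$ with $p'\in\mathcal P'$, and convexity gives $c^t(u)\le c^t(p)+2/T$. Take the union over the $\binom Ks\le(eK/s)^s$ coordinate sets. ■

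### B. A Surrogate with Reduced Curvature

Curvature has $O(K^2)$ parameters and is the expensive part of $\phi^t$ to estimate. Averaging $M$ random prices removes most of the cost due to curvature, so only a small multiple of it has to be estimated. Set

$$\alpha:=\min\{1,2/M\},\qquad\beta:=1/(4M).$$

For a distribution $q^t$ on $\mathcal N$, define

$$\Lambda^t(u):=4\,\mathbb E_{Y\sim q^t}\,\phi^t\Big(\frac{u+Y}2\Big)-\phi^t(u),\qquad g^t:=\alpha\phi^t+(1-\alpha)\Lambda^t.\tag{3}$$

**Lemma 2:** *The function $\Lambda^t$ is affine. Let $X$ be the average of $J$ independent draws from $q^t$, where $J$ equals $1$, $\min\{2,M\}$ or $M$ with probabilities $\beta$, $\beta$ and $1-2\beta$. Then for every $u\in\mathcal N$,*

$$\mathbb E\,c^t(X)-c^t(u)\le\mathbb E_{q^t}[g^t+r]-(g^t+r)(u).\tag{4}$$

*Proof:* Let $\bar y$ be the mean of $q^t$. Write $\phi^t(\bar y+w)=\phi^t(\bar y)+\ell(w)+Q(w)$, with $\ell$ linear and $Q\ge0$ a quadratic form. Put $\tau:=\mathbb E_{Y\sim q^t}Q(Y-\bar y)$. Expanding (3) gives

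$$\Lambda^t(\bar y+w)=3\phi^t(\bar y)+\tau+\ell(w),$$

which is affine. Hence $g^t(\bar y+w)$ equals $\ell(w)+\alpha Q(w)$ plus a constant. Since $\alpha\le1$ and $Q\ge0$,

$$\mathbb E_{q^t}g^t-g^t(u)\ge\phi^t(\bar y)+\alpha\tau-\phi^t(u).$$

Also $\mathbb E\phi^t(X)=\phi^t(\bar y)+\tau\,\mathbb E[1/J]$, and $\mathbb E[1/J]\le\alpha$. Finally, $\mathbb E\,r(X)\le\mathbb E_{q^t}r$ by convexity. ■

## IV. Real-Time Price Setting under a Budget

### A. Pricing Policy

For $j=1,2$, let $f_j(u)\in\mathbb R^{D_j}$ list the monomials of degree at most $j$ in $u$. Then $D_1\le2K$ and $D_2\le3K^2$. The Kiefer–Wolfowitz theorem [21] provides a distribution $\nu_j$ on $\mathcal N$ such that the range of $\mathbb E_{\nu_j}f_jf_j^{\mathsf T}$ contains every $f_j(u)$, $u\in\mathcal N$, and

$$f_j(u)^{\mathsf T}\big(\mathbb E_{\nu_j}f_jf_j^{\mathsf T}\big)^+f_j(u)\le D_j,\qquad u\in\mathcal N.$$

Here $^+$ denotes the pseudoinverse. Let $\nu:=(\nu_1+\nu_2)/2$. For a failure probability $\delta\in(0,1)$, set

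$$H:=s\log(9KT)+\log\frac3\delta,\qquad V:=\frac{240K^2}M,\qquad\eta:=\sqrt{\frac H{VT}},\qquad\gamma:=\eta V.$$

If $\gamma>1/4$, the policy posts $0$ throughout. Otherwise it follows Table I, in which

$$\omega^t:=\beta q^t+\gamma\nu,\qquad k_j^t(u,y):=f_j(u)^{\mathsf T}\Big(\sum_{w\in\mathcal N}\omega^t(w)f_j(w)f_j(w)^{\mathsf T}\Big)^+f_j(y),$$

$$v^t(u):=18k_1^t(u,u)+2\alpha^2k_2^t(u,u).$$

**TABLE I. Pricing with at most $m$ adjustments per slot.**

1. Let $q^1$ be uniform on $\mathcal N$. Repeat steps 2 and 3 for $t=1,\dots,T$.
2. Take exactly one of the following actions.
   - For each $y\in\mathcal N$, with probability $\omega^t(y)$: post $p^t=y$, and set $\hat g^t(u)=[\alpha k_2^t(u,y)-(1-\alpha)k_1^t(u,y)]\,\phi^t(p^t)$.
   - For each $y\in\mathcal N$, with probability $\omega^t(y)$: draw $Y\sim q^t$, post $p^t=(y+Y)/2$ (or $p^t=y$ if $M=1$), and set $\hat g^t(u)=4(1-\alpha)k_1^t(u,y)\,\phi^t(p^t)$.
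   - With probability $1-2\beta-2\gamma$: post the average of $M$ independent draws from $q^t$, and set $\hat g^t=0$.
3. Put $\tilde g^t=\hat g^t+r-\eta v^t$, and update $q^{t+1}(u)\propto q^t(u)\exp(-\eta\tilde g^t(u))$.

Let $\mathbb E_t$ denote expectation given the past and $\phi^t$.

**Lemma 3:** *For all $u\in\mathcal N$,*

$$\mathbb E_t\hat g^t(u)=g^t(u),\qquad\mathbb E_t[\hat g^t(u)^2]\le v^t(u),\qquad\eta|\hat g^t(u)|\le\tfrac18,\qquad\eta v^t(u)\le\tfrac12.$$

*Moreover, $\mathbb E_{q^t}v^t\le V$.*

*Proof:* For any polynomial $F$ of degree at most $j$, the definition of $k_j^t$ gives

$$\sum_y\omega^t(y)k_j^t(u,y)F(y)=F(u),\qquad\sum_y\omega^t(y)k_j^t(u,y)^2=k_j^t(u,u).\tag{5}$$

From Table I, noting that $\alpha=1$ when $M=1$,

$$\mathbb E_t\hat g^t(u)=\sum_y\omega^t(y)\big[\alpha k_2^t(u,y)\phi^t(y)+(1-\alpha)k_1^t(u,y)\Lambda^t(y)\big].$$

This equals $g^t(u)$ because $\Lambda^t$ is affine. The second identity in (5) and $|\phi^t|\le1$ give the second-moment bound.

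Since $\omega^t\ge\gamma\nu_j/2$, Cauchy–Schwarz gives $|k_j^t(u,y)|\le2D_j/\gamma$. Therefore

$$\gamma|\hat g^t|\le12K^2/M+16K\le V/8,\qquad\gamma v^t\le72K+48K^2/M^2\le V/2.$$

Since $\omega^t\ge\beta q^t$, taking a trace gives $\mathbb E_{u\sim q^t}k_j^t(u,u)\le D_j/\beta$. Thus $\mathbb E_{q^t}v^t\le144KM+96K^2/M\le V$, where the last step uses $M^2\le K$. ■

**Proposition 1:** *Assume (A1)–(A3), and let $1\le s\le m\le K$. The policy always posts $p^t\in\mathcal P$ with $\|p^t\|_0\le m$. With probability at least $1-\delta$,*

$$R_s(T)\le200\,CK\sqrt{\frac TM\Big(s\log(9KT)+\log\frac3\delta\Big)}.\tag{6}$$

*With $\delta=1/(2T)$, it follows that $\mathbb ER_s(T)=O\big(CK\sqrt{sT\log(2KT)/M}\big)$.*

*Proof:* See Appendix A.

**Remark 2.** Taking $s=m=K$ covers every instance of [1, Prop. 2]. It replaces the $T^{3/4}$ bound there by $\tilde O(CK^{5/4}\sqrt T)$, with no dependence on a Lipschitz constant or on the radii of $\mathcal P$. The gain is in regret only. Given $\mathcal N$ and $\nu$, a slot takes $|\mathcal N|\operatorname{poly}(K)$ operations, which is polynomial for fixed $s$ but exponential in $s$. The methods of [1], [6], [7] run in polynomial time.

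### B. A Matching Lower Bound

**Proposition 2:** *There are absolute constants $K_0$ and $a_0>0$ with the following property. Let $K\ge K_0$, $T\ge K^9$ and $3\le s\le m$, where $m\le K/2$ or $m=K$. Take $\mathcal P=[-1,1]^K$ and $r(p)=\frac C{20K}\|p\|_1$. For every randomized policy with $\|p^t\|_0\le m$, there are an adaptive adversary satisfying (A2)–(A3) and a fixed $p^*\in\mathcal P_s$ such that $p^*$ minimizes every $c^t$ over $\mathcal P$, and*

$$\mathbb E\sum_{t=1}^T\big(c^t(p^t)-c^t(p^*)\big)\ge\frac{a_0\,CK}{\log K\sqrt{\log T}}\sqrt{\frac{sT}M}.\tag{7}$$

*Proof:* See Appendix B.

Under the conditions of Proposition 2, the two propositions give the following minimax rates, up to logarithmic factors.

| Budget | Minimax regret divided by $C$ |
|---|---|
| $m=s\le K/2$ | $K\sqrt{sT}$ |
| $s\le m\le\min\{s\sqrt K,K/2\}$ | $Ks\sqrt{T/m}$ |
| $s\sqrt K\le m\le K/2$, or $m=K$ | $K^{3/4}\sqrt{sT}$ |

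**Remark 3.** In this range, a budget as small as the benchmark's sparsity costs a factor of about $K^{1/4}$, even when one sparse vector is optimal in every slot. For $s\le\sqrt K/2$, a budget of order $s\sqrt K$ is necessary and sufficient, up to logarithms, to match an unconstrained utility.

**Remark 4.** Enforcing the budget only on average does not help. If $m\le K/16$, then (7) also holds for policies that merely guarantee $\mathbb E\sum_t\|p^t\|_0\le mT$ against every adversary. This is shown at the end of Appendix B.

## V. Conclusion

A pricing policy with a hard budget on the number of adjustments was developed for composite convex quadratic costs under bandit feedback. Its regret was shown to be optimal up to logarithms in the range of Proposition 2. That lower bound uses an adaptive adversary and the full quadratic class of [1, Prop. 2]. It is not claimed for oblivious adversaries or for rank-one load-deviation losses. The cases $s\le2$ and $T<K^9$ are not settled here, nor is $K/2<m<K$ with $s>\sqrt K$. Efficient implementation for large $s$ is also not addressed.

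## Appendix

### A. Proof of Proposition 1

Each posted vector is an average of at most $M$ points of $\mathcal P_s$, so it is feasible. If $\gamma>1/4$, then $R_s(T)\le2T\le8\sqrt{HVT}$, which implies (6). Assume now that $\gamma\le1/4$, so that $\eta\le1/960$.

By Lemma 3, $|r-\eta v^t|\le5/2$ and $\eta|\tilde g^t|\le1$. Also $\mathbb E_t\mathbb E_{q^t}[(\tilde g^t)^2]\le2V+13\le3V$. Define $W_t:=\mathbb E_{q^t}\exp(-\eta\tilde g^t)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$\mathbb E_tW_t\le\exp\big(-\eta\,\mathbb E_{q^t}[g^t+r]+4\eta^2V\big).$$

Applying the same inequality to $z=\eta\hat g^t(u)$ gives

$$\mathbb E_t\exp\big(\eta(\tilde g^t-g^t-r)(u)\big)\le1.$$

Both bounds produce nonnegative supermartingales. We have $e^{-H}\le\delta/(3|\mathcal N|)$. By Markov's inequality and a union bound, with probability at least $1-2\delta/3$,

$$\sum_t\log W_t\le-\eta\sum_t\mathbb E_{q^t}[g^t+r]+4\eta^2VT+H,$$

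$$\eta\sum_t\tilde g^t(u)\le\eta\sum_t(g^t+r)(u)+H\quad\text{for all }u\in\mathcal N.$$

Telescoping the update gives $\sum_t\log W_t\ge-H-\eta\sum_t\tilde g^t(u)$. Combining these three inequalities,

$$\sum_t\big(\mathbb E_{q^t}[g^t+r]-(g^t+r)(u)\big)\le\frac{3H}\eta+4\eta VT=7\sqrt{HVT}.\tag{8}$$

The conditional law of $p^t$ is within total variation distance $2\gamma$ of the law of $X$ in Lemma 2. Hence $\mathbb E_tc^t(p^t)\le\mathbb E_tc^t(X)+4\gamma$. By the Azuma–Hoeffding inequality, $\sum_t\big(c^t(p^t)-\mathbb E_tc^t(p^t)\big)\le\sqrt{2TH}$ with probability at least $1-\delta/3$. Together with (4), (8) and Lemma 1, this yields

$$R_s(T)\le7\sqrt{HVT}+4\gamma T+\sqrt{2TH}+2\le12\sqrt{HVT}.$$

Since $12\sqrt{240}<200$, (6) follows. ■

### B. Proof of Proposition 2

We first bound what adaptive measurements can reveal about one hidden index.

**Lemma 4:** *Let $n\ge5$. For $i=0,\dots,n$, let $P_i$ be the law of $O=(O_1,\dots,O_T)$, where $O_t=F_t(i)+\zeta_t$. The $\zeta_t$ are independent standard Gaussian vectors, and $F_t(0),\dots,F_t(n)$ are functions of $O_1,\dots,O_{t-1}$. Put*

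$$\mathcal E:=\sum_{t=1}^T\sum_{i=1}^n\|F_t(i)-F_t(0)\|^2.$$

*If $J$ is uniform on $\{1,\dots,n\}$ and $O\sim P_J$, then the mutual information satisfies $I(J;O)\le20\,n^{-1}\log n\;\mathbb E\,\mathcal E$.*

*Proof:* Let $O'$ be the transcript cut just before the first slot at which the running sum defining $\mathcal E$ would exceed $n/2$. Whether to cut before a slot is determined by earlier observations. Let $\mathcal E'\le\min\{\mathcal E,n/2\}$ be the retained sum. By Markov's inequality,

$$I(J;O)\le I(J;O')+\Pr(\mathcal E>n/2)\log n\le I(J;O')+\frac{2\log n}n\,\mathbb E\,\mathcal E.\tag{9}$$

Let $P_i'$ be the law of $O'$ under $P_i$, and let $\bar P:=n^{-1}\sum_{i\ge1}P_i'$. Write $\mathrm{Hel}^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(P\|Q)$. The chain rule for $\mathrm{KL}$ gives

$$\chi:=\frac1n\sum_{i\ge1}\mathrm{Hel}^2(P_0',P_i')\le\frac{\mathbb E_{P_0}\mathcal E'}{2n}.$$

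By convexity, $\mathrm{Hel}^2(P_0',\bar P)\le\chi$. Integrating $\mathcal E'$ against the inequality $dP_0'\le2\,d\bar P+2(\sqrt{dP_0'}-\sqrt{d\bar P})^2$ gives

$$\mathbb E_{P_0}\mathcal E'\le2\,\mathbb E\,\mathcal E+n\chi\le2\,\mathbb E\,\mathcal E+\tfrac12\mathbb E_{P_0}\mathcal E'.$$

Hence $\chi\le2\,\mathbb E\,\mathcal E/n$.

Whenever $dP/dQ\le n$, one has $\mathrm{KL}(P\|Q)\le(2+\log n)\,\mathrm{Hel}^2(P,Q)$ [22, Lemma 5]. This applies to $P_i'$ and $\bar P$ for $i\ge1$. With the triangle inequality for the Hellinger distance,

$$I(J;O')=\frac1n\sum_{i\ge1}\mathrm{KL}(P_i'\|\bar P)\le4(2+\log n)\chi.$$

Substitute this in (9), and use $16+10\log n\le20\log n$. ■

*1) Parameters.* Put

$$b:=\min\{\lfloor s/3\rfloor,\lfloor K/600\rfloor\},\qquad n:=\lfloor K/(3b)\rfloor.$$

Then $s/1200\le b\le s/3$, $n\ge200$ and $bn\ge K/4$. Let $L:=\log K$, $\lambda:=1/(20K)$ and $\sigma:=1/(8\sqrt{\log T})$. Define

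$$\epsilon:=\frac KL\sqrt{\frac M{bT}},\qquad\xi:=A\epsilon\sqrt{\frac LK},\qquad B:=\frac{\rho K^2}{L^2\epsilon}=\frac{\rho\,\epsilon bT}M.\tag{10}$$

The absolute constants $A\ge1$ and $0<\rho\le10^{-6}$ are fixed in step 4, and $K_0$ is chosen after them. Since $T\ge K^9$, for large $K$ we have $\xi\le\epsilon\le K^{-3}$ and $B\ge10\sqrt T$. The symbol $\lesssim$ hides absolute constants that do not depend on $A$ or $\rho$.

Split the first $3bn$ coordinates into three groups, each made of $b$ blocks of size $n$. For a price vector $p$, let $x$ denote these coordinates, and let $x_{(j)}$ be its part in group $j$. The hidden vector $y\in\{0,1\}^{3bn}$ has a single $1$ in each block, placed uniformly and independently. Set $p^*:=(y,0)\in\mathcal P_s$.

*2) The losses.* Write $z:=\mathbf 1^{\mathsf T}x-3b$, and let $p^-$ be the negative part of $p$. Define

$$\phi_0(p):=-\lambda\mathbf 1^{\mathsf T}p+\frac\lambda Kz^2,\qquad\psi:=\phi_0+r=2\lambda\|p^-\|_1+\frac\lambda Kz^2.$$

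On $\mathcal P$ we have $|\phi_0|\le1/4$ and $0\le\psi\le0.3$. Also $\psi(p^*)=0$.

Let $\pi$ be any vector whose blocks are probability distributions. Put

$$d:=x-\pi,\qquad S_j:=\langle d_{(j)},(y-\pi)_{(j)}\rangle,\qquad N_j:=\max\{\|(y-\pi)_{(j)}\|^2,\,b/2\}.$$

Then $N_j\in[b/2,2b]$ and $|S_j|\le\min\{4b,\sqrt{2b}\,\|d\|\}$. For $\{j,k,l\}=\{1,2,3\}$, define

$$G_{jk}:=\frac{N_l-N_j-N_k}{N_jN_k},\qquad h:=\epsilon\sum_{j<k}G_{jk}S_jS_k-\xi\sum_jS_j.$$

The adversary will use losses of the form

$$\phi=\phi_0+\sigma\big(\epsilon\|d\|^2+h+\zeta\big),\qquad\zeta\in\mathbb R.\tag{11}$$

**Lemma 5:** *One has $|G_{jk}|\le4/b$. Suppose that*

$$|\zeta|\le2\sqrt{\log T}\quad\text{and}\quad\|(y-\pi)_{(j)}\|^2\ge b/2\ \text{ for }j=1,2,3.\tag{12}$$

*Then (11) satisfies (A2), and $p^*$ minimizes $c=\phi+r$ over $\mathcal P$. With $\kappa:=\psi/\sigma+\epsilon\|d\|^2$,*

$$c(p)-c(p^*)\ge\sigma\big(\kappa+\xi b-|h|\big).\tag{13}$$

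*Proof:* Since $N_j\in[b/2,2b]$, the numbers $\sqrt{N_j}$ satisfy the triangle inequalities. Hence there are $w_1,w_2,w_3\in\mathbb R^2$ with $\|w_j\|^2=N_j$ and $w_1+w_2+w_3=0$. Then $G_{jk}=2\langle w_j,w_k\rangle/(N_jN_k)$, which gives $|G_{jk}|\le4/b$. It also gives

$$Q:=\|d\|^2+\sum_{j<k}G_{jk}S_jS_k=\sum_j\Big(\|d_{(j)}\|^2-\frac{S_j^2}{N_j}\Big)+\Big\|\sum_j\frac{S_j}{N_j}w_j\Big\|^2.$$

By Cauchy–Schwarz, $Q$ is a nonnegative quadratic form in $d$, so $\phi$ is convex. Boundedness follows from $|\phi_0|\le1/4$, $\sigma|\zeta|\le1/4$, $0\le r\le1/20$ and $\epsilon\|d\|^2+|h|\lesssim K^{-2}$.

Under (12), the point $x=y$ has $S_j=N_j=\|d_{(j)}\|^2$, so $Q=0$ there. Consequently,

$$c(p)-c(p^*)=\psi+\sigma\epsilon Q+\sigma\xi\langle y-x,y-\pi\rangle=\sigma\big(\kappa+h+\xi\|y-\pi\|^2\big).$$

The last expression gives (13). In the middle expression, each term $(y_i-x_i)(y_i-\pi_i)$ is at least $-x_i^-$. Since $\sigma\xi\le2\lambda$, that expression is nonnegative. ■

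*3) An auxiliary experiment.* Condition on the policy's random seed, so that the policy is deterministic. Extend it feasibly to all real-valued feedback. We generate observations $O_t=F_t(y)+\zeta_t\in\mathbb R^4$, where the $\zeta_t=(\zeta_{t,0},\dots,\zeta_{t,3})$ are independent standard Gaussian vectors.

Let $\pi^t:=\mathbb E[y\mid O_1,\dots,O_{t-1}]$. A subscript $t$ on $d$, $S=(S_1,S_2,S_3)$, $h$, $\psi$ or $\kappa$ means evaluation at $p=p^t$ and $\pi=\pi^t$. Call slot $t$ *live* if $\sum_{t'<t}\kappa_{t'}<B$.

In a live slot, set $F_t(y):=(h_t,\xi S_t)$. The policy receives $\phi_0(p^t)+\sigma(\epsilon\|d_t\|^2+O_{t,0})$, which is the value of (11) with $\zeta=\zeta_{t,0}$. In every other slot, $F_t:=0$ and the policy receives $\phi_0(p^t)$.

Thus $p^t$, $\pi^t$, liveness and the map $F_t(\cdot)$ are all determined by earlier observations. Write $\sum'$ for a sum over live slots. Since $\kappa_t\le0.3/\sigma+4\epsilon K\le B$,

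$$\textstyle\sum'\kappa_t\le2B.\tag{14}$$

*4) Little is learned about $y$.* Let $\mathcal I:=I(y;O)$, which is finite. We first show that

$$\textstyle\xi^2\,\mathbb E\sum'\|S_t\|^2\le12\,\mathcal I.\tag{15}$$

Condition on the past in a live slot, and fix $j\in\{1,2,3\}$. The variable $U:=\xi S_{t,j}$ has mean zero, because $\pi^t$ is the posterior mean. Also $|U|\le1$. By Hoeffding's lemma, $\log\mathbb E\exp(wO_{t,j})\le w^2$ for all real $w$.

The variational formula for $\mathrm{KL}$ now shows that the divergence of the law of $O_{t,j}$ given $y$ from its marginal law is at least $\sup_w(wU-w^2)=U^2/4$. The information gained in slot $t$ is therefore at least $\mathbb EU^2/4$. Summing over $t$ and the three values of $j$ proves (15).

We next bound $\mathcal I$ from above. Let $y_{[a]}$ denote block $a$, and let $y_{[-a]}$ denote the other blocks. Independence of the blocks and the chain rule give

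$$\sum_aI(y_{[a]};O)\le\mathcal I\le\sum_aI(y_{[a]};O\mid y_{[-a]}).\tag{16}$$

Fix a live slot, a block $a$ in group $j$, and $y_{[-a]}$. Let $y^0$ be $y$ with block $a$ set to zero. If block $a$ has its $1$ at coordinate $i$, then

$$S_j=\langle d_{(j)},(y^0-\pi)_{(j)}\rangle+d_i,\qquad\|(y-\pi)_{(j)}\|^2=\|(y^0-\pi)_{(j)}\|^2+1-2\pi_i.$$

The mean observation, now written $F_t(i)$, depends on $i$ only through these two quantities. Define $F_t(0)$ by deleting the final terms $d_i$ and $-2\pi_i$. The resulting values still satisfy $N_j\in[b/2,2b]$ and $|S_j|\le\sqrt{2b}\,\|d\|$. In slots that are not live, put $F_t(0)=0$.

On $[b/2,2b]^3$, the partial derivatives of each coefficient $G$ are $O(b^{-2})$. Let $k,l$ be the other two groups. Changing first $N_j$ and then $S_j$ gives

$$\|F_t(i)-F_t(0)\|\lesssim\xi|d_i|+\epsilon\big(|S_k|+|S_l|\big)\Big(\frac{|d_i|}b+\frac{\pi_i\|d\|}{b^{3/2}}\Big).$$

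The quantities $S_k$ and $S_l$ do not depend on block $a$. Square this bound and sum over all coordinates of all blocks, using $\sum_i\pi_i^2\le3b$. Applying Lemma 4 to each term on the right of (16) then yields

$$\mathcal I\lesssim\frac Ln\,\mathbb E\sum\nolimits'\Big(\xi^2\|d_t\|^2+\frac{\epsilon^2}{b^2}\|S_t\|^2\|d_t\|^2\Big).\tag{17}$$

For every $p\in\mathcal P$, the inequality $z\le b+z^2$ gives

$$\|x\|^2\le\|x\|_1=3b+z+2\|x^-\|_1\le4b+20K^2\psi.$$

Hence $\|d\|^2\le14b+40K^2\psi$. Since $\|S\|^2\le48b^2$, the second summand in (17) is $\lesssim\epsilon^2\|S_t\|^2/b+\epsilon^2K^2\psi_t$. Using (14), (15) and $1/n\le4b/K$,

$$\mathcal I\lesssim\frac{Lb}K\Big(\frac{\xi^2B}\epsilon+\epsilon^2K^2B+\frac{\epsilon^2}{b\,\xi^2}\,\mathcal I\Big).$$

By (10) and $\epsilon\le K^{-3}$, this implies

$$\mathcal I\le a_1\big(A^2\rho\,b+\mathcal I/A^2\big)$$

for an absolute constant $a_1\ge1$. Choose $A^2=2a_1$ and $\rho=10^{-6}/a_1^2$. Then

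$$\mathcal I\le10^{-5}b.\tag{18}$$

*5) The posterior mean stays spread out.* Pinsker's inequality, (16) and (18) give

$$\mathbb E\|\pi^{T+1}-\pi^1\|_1\le\sqrt{6b\,\mathcal I}\le0.008\,b.$$

Since $\pi^t$ is a martingale, Doob's maximal inequality shows that $\max_t\|\pi^t-\pi^1\|_1>b/2$ has probability at most $0.016$.

Let $\pi^{\max}$ be the coordinatewise maximum of $\pi^1,\dots,\pi^{T+1}$. By Cauchy–Schwarz and Doob's $L^2$ inequality,

$$\mathbb E\max_t\langle y,\pi^t\rangle\le\mathbb E\langle y,\pi^{\max}\rangle=\mathbb E\langle\pi^{T+1},\pi^{\max}\rangle\le2\,\mathbb E\|\pi^{T+1}\|^2.$$

As $\pi^1=\mathbf 1/n$, we have $\|\pi^{T+1}\|^2\le3b/n+\|\pi^{T+1}-\pi^1\|_1$. The right side above is thus at most $0.046\,b$. Therefore $\max_t\langle y,\pi^t\rangle>b/4$ has probability at most $0.184$. Outside that event, for all $t$ and $j$,

$$\|(y-\pi^t)_{(j)}\|^2\ge b-2\langle y,\pi^t\rangle\ge b/2.$$

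Finally, $\max_t|\zeta_{t,0}|>2\sqrt{\log T}$ has probability at most $2/T$. So there is an event $\mathcal G$ of probability at least $3/4$ on which every slot satisfies both (12) and $\|\pi^t-\pi^1\|_1\le b/2$.

*6) Every slot is costly on $\mathcal G$.* We claim that on $\mathcal G$,

$$\kappa_t+\xi b\ge\frac{\epsilon b}{12000\,M}.\tag{19}$$

If $M=\lfloor\sqrt K\rfloor$, then $\xi\ge\epsilon/\sqrt K\ge\epsilon/(2M)$, and (19) follows.

Otherwise $m\le K/2$ and $M\ge m/(2s)$. Let $\Omega$ be the support of $x$ in slot $t$, so that $|\Omega|\le m$. Since $K<3b(n+1)$,

$$\sum_{i\in\Omega}\pi_i^t\le\frac K{2n}+\frac b2\le2.01\,b.$$

If $|z|\le1/2$, then $\sum_{i\in\Omega}d_i\ge0.49\,b$, and Cauchy–Schwarz gives $\|d_t\|^2\ge b^2/(5m)$. If $|z|>1/2$, then $\psi_t\ge1/(80K^2)\ge\epsilon b$. In both cases

$$\kappa_t\ge\frac{\epsilon b^2}{5m}.\tag{20}$$

Together with $m\le2sM$ and $b\ge s/1200$, this proves (19).

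If all slots are live, summing (19) gives at least $B/(12000\rho)\ge B$. If some slot is not live, then $\sum'\kappa_t\ge B$ by definition. Thus

$$\textstyle\sum'(\kappa_t+\xi b)\ge B\quad\text{on }\mathcal G.\tag{21}$$

*7) The adversary.* The adversary draws $y$ and the noise vectors, and simulates the observations of step 3. It computes $\pi^t$ from past prices and observations by Bayes' rule, which does not require knowing the policy. It uses (11) as long as the slot is live and (12) holds. From the first failure onward, it uses $\phi_0$.

By Lemma 5, this adversary satisfies (A2)–(A3), and $p^*$ minimizes every cost. In particular, every slot contributes nonnegative regret. On $\mathcal G$, the actual game coincides with the auxiliary experiment.

In that experiment, $|h_t|\le4\epsilon\|S_t\|^2/b+\sqrt3\,\xi\|S_t\|$. By (15), (18) and Cauchy–Schwarz,

$$\mathbb E\sum\nolimits'|h_t|\le\frac{48\,\epsilon\,\mathcal I}{b\,\xi^2}+6\sqrt{T\mathcal I}\le\frac K{L\epsilon}+\sqrt{bT}=\frac{L(1+\sqrt M)}{\rho K}\,B\le\frac B4$$

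for $K\ge K_0$. Combining this with (13) and (21),

$$\mathbb E\sum_t\big(c^t(p^t)-c^t(p^*)\big)\ge\sigma\Big(B\Pr(\mathcal G)-\frac B4\Big)\ge\frac{\sigma B}4.\tag{22}$$

This holds for every seed, and hence on average over seeds. Some fixed realization of $y$ and the noise therefore satisfies the same bound in expectation over the seed alone. That realization defines the required adversary and $p^*$. Since $B=\rho(K/L)\sqrt{bT/M}$ and $b\ge s/1200$, (7) follows. ■

*Proof of Remark 4:* The budget was used only in step 6. Under the average constraint, Markov's inequality shows that, with probability at least $3/4$, at least half of the slots have $\|p^t\|_0\le8m\le K/2$. On $\mathcal G$, those slots satisfy (20) with $8m$ in place of $m$. The sum of (19) over all slots thus loses at most a factor $16$, and (21) remains true because $16\cdot12000\rho\le1$. The intersection of the two events has probability at least $1/2$, which suffices for (22). ■
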